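# A Short Proof of Weak Convergence for the System of Mixed Equilibrium Problems and Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wangkeeree and Boonman on weak convergence to a common solution of a system of two mixed equilibrium problems and two fixed point problems in a real Hilbert space. The hypotheses are theirs: the equilibrium data satisfy the usual monotonicity, convexity and semicontinuity conditions, the mappings $T_i$ are quasi-nonexpansive with $I-T_i$ demiclosed at zero, a common solution exists, and the weights stay in a compact subinterval of $(0,1)$. One descent estimate lets us pass to the limit directly in the inequalities defining the iteration. One further inequality gives both the weak convergence of the iterates and the strong convergence of their projections to the same point. We then apply the theorem to asymptotic nonspreading and asymptotic $TJ$ mappings.

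## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and write $\operatorname{Fix}(T)$ for the set of fixed points of $T:C\to C$. We call $T$ *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ whenever $x\in C$ and $p\in\operatorname{Fix}(T)$. We say that $I-T$ is *demiclosed at zero* if $w_n\in C$, $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$ imply $Tw=w$. Here $\rightharpoonup$ denotes weak convergence and $\to$ denotes norm convergence.

Fix bifunctions $F_1,F_2:C\times C\to\mathbb R$, a function $\varphi:C\to\mathbb R$, and constants $r,\lambda>0$. The system of mixed equilibrium problems asks for $(x,y)\in C\times C$ such that

$$
\begin{aligned}
F_1(x,z)+\varphi(z)-\varphi(x)+\tfrac1r\langle z-x,\,x-y\rangle&\ge0 &&\forall z\in C,\\
F_2(y,z)+\varphi(z)-\varphi(y)+\tfrac1\lambda\langle z-y,\,y-x\rangle&\ge0 &&\forall z\in C.
\end{aligned}\tag{1.1}
$$

It is built from equilibrium problems in the sense of Blum and Oettli [1]. In 2009, Moudafi [2] treated the case $\varphi=0$, $r=\lambda$ by an alternating method. Plubtieng and Sombut [3] then combined (1.1) with the fixed point problem for one quasi-nonexpansive mapping.

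On the fixed point side, versions of Mann's iteration [4] for two mappings were studied by Moudafi [5], Iemoto and Takahashi [6], and Kim [7]. In 2012, Wangkeeree and Boonman [8] joined the two lines of work in the following scheme. Starting from $x_1\in C$, choose $u_n,y_n\in C$ and $x_{n+1}$ so that

$$
\begin{gathered}
F_2(u_n,z)+\varphi(z)-\varphi(u_n)+\tfrac1\lambda\langle z-u_n,\,u_n-x_n\rangle\ge0\quad\forall z\in C,\\
F_1(y_n,z)+\varphi(z)-\varphi(y_n)+\tfrac1r\langle z-y_n,\,y_n-u_n\rangle\ge0\quad\forall z\in C,\\
x_{n+1}=a_nx_n+(1-a_n)\bigl(b_nT_1y_n+(1-b_n)T_2y_n\bigr).
\end{gathered}\tag{1.2}
$$

Under the hypotheses restated in Theorem 3.2 below, they proved that $\{x_n\}$ converges weakly to a common solution, and that this solution is the strong limit of the projections of $x_n$ onto the common solution set. Their proof consists of a long series of separate residual estimates, followed by Opial's theorem [9] and a lemma of Takahashi and Toyoda [10].

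A shorter proof can be assembled from the general theory in [11, Chapters 4 and 5] and [12]; see also [13, Fact 2.1] and [14]. It is the simplest earlier route known to us, and it has six ingredients:

1. the mapping $G:x_n\mapsto y_n$ is averaged, being a composition of two firmly nonexpansive mappings;
2. the distance from $x_n$ to each common solution obeys a descent estimate;
3. Browder's demiclosedness principle applies to $G$;
4. the weak cluster point is unique, by Opial's lemma or by items 5 and 6;
5. the projections of the iterates form a Cauchy sequence;
6. the variational characterization of the projection identifies their limit.

In this paper we prove the full theorem while keeping only item 2. Items 1 and 3 are unnecessary because $u_n-x_n$ and $u_n-y_n$ converge in norm, so the inequalities (1.2) pass directly to the limit and become (1.1). Items 4, 5 and 6 are replaced by the single chain (3.4). Apart from elementary Hilbert space facts, we quote only the classical solvability of the inequalities in (1.2), which the statement of the theorem already presupposes. Remark 3.5 credits the earlier ideas that we use.

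## 2. Preliminaries

A *weak cluster point* of a sequence is the weak limit of one of its subsequences. We use the following elementary facts.

- A bounded sequence in $H$ has a weak cluster point, and it converges weakly if it has only one.
- Closed convex sets are weakly closed. Hence convex lower semicontinuous functions on $C$ are weakly lower semicontinuous.
- If $v_n\to v$ and $w_n\rightharpoonup w$, then $\langle v_n,w_n\rangle\to\langle v,w\rangle$.
- Each $x\in H$ has a unique nearest point $P_Dx$ in a nonempty closed convex set $D$.

For $\alpha+\beta+\gamma=1$, expanding the squares gives

$$
\begin{aligned}
\|\alpha x+\beta y+\gamma z\|^2={}&\alpha\|x\|^2+\beta\|y\|^2+\gamma\|z\|^2\\
&-\alpha\beta\|x-y\|^2-\alpha\gamma\|x-z\|^2-\beta\gamma\|y-z\|^2 .
\end{aligned}\tag{2.1}
$$

Throughout, $\varphi$ is convex and lower semicontinuous, and each $F\in\{F_1,F_2\}$ satisfies:

- **(A1)** $F(x,x)=0$ for $x\in C$;
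- **(A2)** $F(x,y)+F(y,x)\le0$ for $x,y\in C$;
- **(A3)** $F(\cdot,y)$ is weakly upper semicontinuous for $y\in C$;
- **(A4)** $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

We absorb $\varphi$ and the constants by putting

$$
f_1(u,z)=r\bigl(F_1(u,z)+\varphi(z)-\varphi(u)\bigr),\qquad
f_2(u,z)=\lambda\bigl(F_2(u,z)+\varphi(z)-\varphi(u)\bigr).
$$

Then $f_1$ and $f_2$ also satisfy (A1)–(A4), and every inequality in (1.1) and (1.2) has the form

$$
u\in C,\qquad f_j(u,z)\ge\langle x-u,\,z-u\rangle\quad\forall z\in C.\tag{2.2}
$$

It is classical that, for a bifunction satisfying (A1)–(A4), problem (2.2) has a solution $u$ for every $x\in H$ ([1]; see also [15, Lemma 2.12]). This result, and with it (A1) and (A4), serves only to ensure that the objects named in Theorem 3.2 exist.

The next lemma is the usual firm nonexpansiveness inequality.

**Lemma 2.1.** *If $(x,u)$ and $(x',u')$ satisfy (2.2) for the same $j$, then*

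$$
\|u-u'\|^2\le\|x-x'\|^2-\|(u-x)-(u'-x')\|^2.
$$

*Proof.* Let $e=(u-x)-(u'-x')$. Take $z=u'$ in the inequality for $u$, take $z=u$ in the one for $u'$, and add. By (A2), $\langle e,u-u'\rangle\le0$. Hence
$$\|x-x'\|^2=\|(u-u')-e\|^2\ge\|u-u'\|^2+\|e\|^2.\qquad\square$$

In particular, the solution of (2.2) is unique. We denote it by $S_jx$, and $S_j$ is nonexpansive. In the notation of [8], $S_1=S_{1,r}$ and $S_2=S_{2,\lambda}$.

## 3. Main Results

By definition, the first two lines of (1.2) say that $u_n=S_2x_n$ and $y_n=S_1u_n$. Likewise, (1.1) says that $x=S_1y$ and $y=S_2x$. The first components of the solutions of (1.1) therefore form the set $\Omega=\operatorname{Fix}(G)$, where $G=S_1S_2:C\to C$. Put

$$
\Gamma=\operatorname{Fix}(T_1)\cap\operatorname{Fix}(T_2)\cap\Omega .
$$

We first check, by a standard argument (compare [16]), that $P_\Gamma$ makes sense when $\Gamma\ne\emptyset$.

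**Lemma 3.1.** *If $T_1,T_2:C\to C$ are quasi-nonexpansive, then $\Gamma$ is closed and convex.*

*Proof.* For each $T\in\{T_1,T_2,G\}$,
$$\operatorname{Fix}(T)=\{p\in C:\ \|Tx-p\|^2\le\|x-p\|^2\ \text{ for all }x\in C\};$$
for the inclusion $\supset$, take $x=p$. After cancelling $\|p\|^2$, each of these inequalities is affine in $p$. $\square$

**Theorem 3.2** ([8, Theorem 3.2]). *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $F_1,F_2$ satisfy (A1)–(A4), let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $r,\lambda>0$. Let $T_1,T_2:C\to C$ be quasi-nonexpansive with $I-T_1$ and $I-T_2$ demiclosed at zero, and assume $\Gamma\ne\emptyset$. Let $\{x_n\},\{u_n\},\{y_n\}$ satisfy (1.2), where $x_1\in C$ and $a_n,b_n\in[a,b]\subset(0,1)$. Then there is $\bar x\in\Gamma$ such that*

$$
x_n\rightharpoonup\bar x\qquad\text{and}\qquad P_\Gamma x_n\to\bar x,
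$$

*and $(\bar x,S_2\bar x)$ solves (1.1).*

The conditions $\liminf a_n(1-a_n)>0$ and $\liminf b_n(1-b_n)>0$, also listed in [8], follow from $a_n,b_n\in[a,b]$.

*Proof.* **Step 1: descent.** Let $p\in\Gamma$ and $q=S_2p$, so that $p=S_1q$. Put $d=q-p$ and
$$\rho_n=\|u_n-x_n-d\|^2+\|u_n-y_n-d\|^2 .$$
Apply Lemma 2.1 to the pairs $(x_n,u_n),(p,q)$ with $j=2$, and to the pairs $(u_n,y_n),(q,p)$ with $j=1$. When the results are added, $\|u_n-q\|^2$ cancels. Together with quasi-nonexpansiveness, this gives

$$
\|T_iy_n-p\|^2\le\|y_n-p\|^2\le\|x_n-p\|^2-\rho_n\qquad(i=1,2).\tag{3.1}
$$

The vector $x_{n+1}-p$ is the convex combination of $x_n-p$, $T_1y_n-p$, $T_2y_n-p$ with weights $\alpha=a_n$, $\beta=(1-a_n)b_n$, $\gamma=(1-a_n)(1-b_n)$. Each of $\beta+\gamma$, $\alpha\beta$, $\alpha\gamma$ is at least $c=(\min\{a,1-b\})^3>0$. So (2.1) and (3.1) yield

$$
\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c\bigl(\rho_n+\|x_n-T_1y_n\|^2+\|x_n-T_2y_n\|^2\bigr).\tag{3.2}
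$$

Thus $\|x_n-p\|$ is nonincreasing for every $p\in\Gamma$, and $\{x_n\}$ is bounded. Fixing one $p$ and summing (3.2) over $n$, we obtain

$$
u_n-x_n\to d,\qquad u_n-y_n\to d,\qquad x_n-T_iy_n\to0.\tag{3.3}
$$

Consequently $x_n-y_n\to0$ and $y_n-T_iy_n\to0$.

**Step 2: every weak cluster point lies in $\Gamma$.** Let $x_{n_k}\rightharpoonup w$. By (3.3), $y_{n_k}\rightharpoonup w$ and $u_{n_k}\rightharpoonup v:=w+d$, and both limits lie in $C$. The demiclosedness hypothesis gives $T_1w=T_2w=w$. For each $z\in C$, (A3), (2.2) and (3.3) give

$$
\begin{aligned}
f_2(v,z)&\ge\limsup_k f_2(u_{n_k},z)\ge\lim_k\langle x_{n_k}-u_{n_k},\,z-u_{n_k}\rangle=\langle w-v,\,z-v\rangle,\\
f_1(w,z)&\ge\limsup_k f_1(y_{n_k},z)\ge\lim_k\langle u_{n_k}-y_{n_k},\,z-y_{n_k}\rangle=\langle v-w,\,z-w\rangle.
\end{aligned}
$$

That is, $v=S_2w$ and $w=S_1v$. Hence $(w,S_2w)$ solves (1.1), and $w\in\Gamma$.

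**Step 3: both limits at once.** Keep $x_{n_k}\rightharpoonup w$, and put $z_n=P_\Gamma x_n$. Since $w\in\Gamma$, the limit $\ell=\lim_m\|x_m-w\|^2$ exists by Step 1. For fixed $n$ and all $n_k\ge n$,

$$
\begin{aligned}
\|x_n-w\|^2&\ge\|x_n-z_n\|^2\ge\|x_{n_k}-z_n\|^2\\
&=\|x_{n_k}-w\|^2+2\langle x_{n_k}-w,\,w-z_n\rangle+\|w-z_n\|^2 .
\end{aligned}\tag{3.4}
$$

The first inequality holds because $z_n$ is the point of $\Gamma$ nearest to $x_n$. The second is Step 1 with $p=z_n$. Letting $k\to\infty$, we get

$$
\|z_n-w\|^2\le\|x_n-w\|^2-\ell,
$$

and the right side tends to $0$ as $n\to\infty$. So $z_n\to w$.

The sequence $\{z_n\}$ does not depend on $w$. Therefore the bounded sequence $\{x_n\}$ has exactly one weak cluster point, namely $\bar x=\lim z_n$, and $x_n\rightharpoonup\bar x$. By Step 2, $\bar x\in\Gamma$ and $(\bar x,S_2\bar x)$ solves (1.1). $\square$

The choice $T_1=T_2$ recovers the result of Plubtieng and Sombut.

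**Corollary 3.3** (see [3]). *Under the hypotheses of Theorem 3.2 with $T_1=T_2=T$, the iterates $x_{n+1}=a_nx_n+(1-a_n)TS_1S_2x_n$ converge weakly to $\lim_nP_{\operatorname{Fix}(T)\cap\Omega}\,x_n$.*

If $F_1=F_2=0$ and $\varphi=0$, then $S_1$ and $S_2$ are the identity on $C$, and we obtain the next result.

**Corollary 3.4** (see [7]). *Let $T_1,T_2:C\to C$ be quasi-nonexpansive with a common fixed point and with each $I-T_i$ demiclosed at zero. If $x_1\in C$ and $a_n,b_n\in[a,b]\subset(0,1)$, then the iterates*
$$x_{n+1}=a_nx_n+(1-a_n)\bigl(b_nT_1x_n+(1-b_n)T_2x_n\bigr)$$
*converge weakly to a common fixed point of $T_1$ and $T_2$.*

**Remark 3.5.** The proof draws on the following earlier ideas.

- Step 1 is a standard type of descent computation. The vector $d$ is the gap vector of alternating resolvent methods, studied by Bauschke, Combettes and Reich [17]. The two terms of $\rho_n$ also occur, in separate estimates, in [8].
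- Step 2 is the bifunction form of the weak–strong closedness of the graph of a maximal monotone operator; see [18, Proposition 3].
- The conclusion of Step 3 is known [13, Fact 2.1]. The expansion in (3.4) is the one behind Opial's property [9]. The comparison of $z_n$ with later iterates comes from the theory of Edelstein's asymptotic center [19], to which such projections are known to converge; see [11, Proposition 11.18] and [14, Fact 3.3].

We claim no novelty for these ingredients separately. The simplification comes from using the gap vector to identify cluster points directly, and then comparing $z_n$ with an arbitrary cluster point. The limit is thus in hand before the projections are examined, so neither a Cauchy argument nor an asymptotic center is needed, and uniqueness of the cluster point follows from the same inequality.

## 4. Applications

We now recover the application in [8] to two classes introduced by Lin, Chuang and Yu [20]. Let $T:C\to C$, and let $\alpha:C\to[0,2]$ and $\beta:C\to[0,k]$, with $k<2$, satisfy $\alpha+\beta\le2$. The mapping $T$ is *asymptotic nonspreading* if such functions exist with $\alpha<2$, $\alpha+\beta>0$ and

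$$
2\|Tx-Ty\|^2\le\alpha(x)\|Tx-y\|^2+\beta(x)\|Ty-x\|^2\qquad\forall x,y\in C.
$$

It is an *asymptotic $TJ$ mapping* if such functions exist with

$$
2\|Tx-Ty\|^2\le\alpha(x)\|x-y\|^2+\beta(x)\|Tx-y\|^2\qquad\forall x,y\in C.
$$

One short argument covers both classes.

**Lemma 4.1** (see [20]). *If $T$ belongs to either class, then $T$ is quasi-nonexpansive and $I-T$ is demiclosed at zero.*

*Proof.* Fix $x\in C$. Put $\theta=\alpha(x)$ for the first class and $\theta=\beta(x)$ for the second. Then $0\le\theta<2$, and for all $y\in C$,

$$
2\|Tx-Ty\|^2\le\theta\|Tx-y\|^2+(2-\theta)\max\{\|x-y\|^2,\|x-Ty\|^2\}.\tag{4.1}
$$

Taking $y\in\operatorname{Fix}(T)$ shows that $T$ is quasi-nonexpansive.

Now let $w_n\in C$, $w_n\rightharpoonup x$ and $w_n-Tw_n\to0$. Passing to a subsequence, assume $\|w_n-x\|^2\to\ell$, and put $\delta=\|x-Tx\|^2$. Then $\|Tw_n-x\|^2\to\ell$. Expanding as in (3.4) shows that $\|w_n-Tx\|^2$ and $\|Tw_n-Tx\|^2$ both tend to $\ell+\delta$. With $y=w_n$, (4.1) gives in the limit
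$$2(\ell+\delta)\le\theta(\ell+\delta)+(2-\theta)\ell .$$
Hence $\delta=0$. $\square$

Lemma 4.1 and Theorem 3.2 give the following.

**Theorem 4.2** (compare [8, Theorem 4.7]). *Let $C,F_1,F_2,\varphi,r,\lambda,\{a_n\},\{b_n\}$ be as in Theorem 3.2. Let each of $T_1,T_2:C\to C$ be an asymptotic nonspreading mapping or an asymptotic $TJ$ mapping, and assume $\Gamma\neq\emptyset$. Then the sequence $\{x_n\}$ generated by (1.2) converges weakly to $\bar x=\lim_nP_\Gamma x_n$, and $(\bar x,S_2\bar x)$ solves (1.1).*
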